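# Safe Controller Selection without Resets: Square-Root Regret from a Regression Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner picks one of $K$ controllers in each round for an unknown plant that is never reset and whose state it cannot see. It faces an arbitrary context sequence, receives bandit feedback, and must meet a cost budget in every round. Without a model of the losses, regret of order $T^{2/3}$ is unavoidable, even with no budget. We show that any online regression oracle with squared error $U$ gives regret and cancellation-free violation $\tilde O(\sqrt{KTU})$ against the best safe controller, evaluated on its own trajectory. We assume that the plant has fading memory, but need no Slater condition, confidence sets or stability of the oracle. Against a class $\Pi$ of switching supervisors, both quantities are $\tilde O(\sqrt{C_hTU}+\sqrt{T\log|\Pi|}+\rho^hT)$, where $\rho$ is the forgetting rate and $C_h$ counts action patterns of length $h$. A matching lower bound shows that the minimax rate under dwell-time and similar constraints is $T^{(1+d)/(2+d)}$, where $d$ is the entropy of the constraint divided by $\log(1/\rho)$. In particular, competing with switching supervisors at rate $\tilde O(\sqrt T)$ is possible exactly when their dwell time is $\Omega(\log T)$.

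## 1 Introduction

Constrained contextual bandits describe a learner who sees a context, takes an action, and tries to keep its loss low and its cost within a budget $b$. SquareCB (Foster and Rakhlin, 2020) reduces the unconstrained problem to online regression. Pandit, Ganguly and Ghosh (2026) extend this reduction to a *cancellation-free* violation, in which slack in one round cannot pay for excess in another. With oracle error $U$ and Slater margin $\delta$, they obtain regret $O(\sqrt{KTU}/\delta)$ and violation $O(\sqrt{KTU})$. They apply the method to controller selection and leave long-horizon control open.

**Controller selection without resets.** The bandit model treats each episode as a fresh start. In a real building, today's thermostat schedule determines tomorrow's initial temperature. Adding the past to the context does not repair the model, because the bandit benchmark is myopic. Suppose the loss is $\frac\rho2\mathbf 1\{a_{t-1}=1\}+\frac\rho4\mathbf 1\{a_t=2\}$. Controller 1 is better in every context, yet always using it loses about $\rho T/4$ against always using controller 2. The right benchmark is the loss that a controller would incur on its own trajectory.

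**Regression oracles and the $T^{2/3}$ barrier.** For this benchmark every change of controller causes a transient, so changes must be rare. Under bandit feedback, batching gives regret of order $T^{2/3}$ (Arora et al., 2012; Li et al., 2023). For arbitrary losses this cannot be improved (Dekel et al., 2014). It is not evident that a regression oracle helps. SquareCB draws a fresh action in every round, and its analysis relies on that. Lazy sampling avoids frequent changes, but it needs scores that do not depend on the learner's draws, and an oracle's predictions do depend on them.

**Our approach.** We divide time into blocks of length about $\sqrt T$ and use two devices.

The first is a *ghost*: a simulation of the current block in which the oracle is trained on labels drawn from its own predictions. Estimates taken from the ghost do not depend on what the learner really plays in that block, so lazy sampling is valid. A change of measure shows that the ghost is as accurate as the real oracle, provided its squared error in each block is capped at one.

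The cap creates a second difficulty. A long visit to a rarely used controller may certify no more than a short one, and lazy sampling makes visits long and rare. We therefore add a *swap* step. It leaves the probability of every choice unchanged, but makes visits to rare action patterns short and frequent. With this step, the capped error controls the estimates of every comparator.

**Contributions.**

- We reduce reset-free safe controller selection to online regression (Theorems 7 and 8). For $K$ controllers, regret and cancellation-free violation are $\tilde O(\sqrt{KTU})$ (Corollary 9). To our knowledge, no rate below $T^{2/3}$ was known under bandit feedback for general model classes and arbitrary contexts, even without a budget.
- The same algorithm competes with large classes of switching supervisors, with regret logarithmic in their number.
- We prove a lower bound for both regret and violation (Theorem 10). It determines the minimax rate under switching constraints, and the dwell time needed for square-root regret (Corollaries 11 and 12).

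### 1.1 Related Work

Oracle-based constrained contextual bandits are studied by Slivkins et al. (2023), Sarkar and Sinha (2026) and Pandit et al. (2026). Their benchmarks ignore the effect of an action on later rounds. Our doubling of the cost weight is a discrete form of the exponential potential of Sinha and Vaze (2024).

In switching control, Li et al. (2023) obtain the rate $T^{2/3}$ under bandit feedback. They allow unstable controllers and unobserved adversarial disturbances, which we do not. The rate $\sqrt T$ is known when every controller's loss is available (Nakamura et al., 2026), and for unknown linear dynamics with revealed convex costs (Cassel et al., 2022). The latter work also combines optimism with a low-switching experts algorithm. The exponent $(1+d)/(2+d)$ is familiar from Lipschitz bandits (Kleinberg et al., 2008). Hu and Wager (2023) find the analogous balance between mixing and overlap in off-policy evaluation.

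Several of our tools are borrowed. Lazy sampling is the shrinking dartboard of Geulen et al. (2010), the exploration bonus is in the style of Exp3.P (Auer et al., 2002), and the swap is a Metropolis-type move. Interleaved copies of a predictor go back to Weinberger and Ordentlich (2002). Training a predictor on its own samples is known in statistics as predictive resampling (Fong et al., 2023). Levy et al. (2025) handle delayed feedback with a regression oracle under a stability assumption, which the ghost lets us avoid.

## 2 Problem Setup

**Protocol.** An adversary fixes contexts $x_1,\dots,x_T$ in advance, with $T\ge3$. The plant starts in a state $s_1$. In round $t$:

1. the learner sees $x_t$ and chooses a controller $a_t\in[K]$;
2. the triple $(s_{t+1},\ell_t,c_t)$ is drawn from an unknown kernel given $(s_t,x_t,a_t)$;
3. the learner sees the loss $\ell_t\in[0,1]$ and the cost $c_t\in[0,1]$, but not the state.

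The state space is arbitrary, and each controller may use feedback internally. Let $\mathcal F_t$ be the observed history through round $t$, trivial for $t\le0$.

**Mean loss and cost.** Let $z$ be a string of context–action pairs. We write $F_r(s;z)$ and $F_c(s;z)$ for the mean loss and mean cost of the last round when the plant starts at $s$ and is driven by $z$. The index $g$ ranges over $\{r,c\}$.

**Supervisors and values.** A *supervisor* $\pi$ draws the action of round $t$ from a distribution $\pi(\cdot\mid x_1,\dots,x_t)$, using fresh randomness. The learner is given a finite class $\Pi$ of supervisors, for example the $K$ constant ones. A string $z$ is *admissible* if some $\pi\in\Pi$ produces it in consecutive rounds with positive probability.

Let $V^\pi_{r,t}$ and $V^\pi_{c,t}$ be the mean loss and cost in round $t$ when $\pi$ is run from round 1. We call $\pi$ *safe* if $V^\pi_{c,t}\le b$ for all $t$.

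**Assumption 1 (Fading memory).** There are known $\kappa\ge1$ and $\rho\in[0,1)$ such that $|F_g(s;z)-F_g(s';z)|\le\kappa\rho^j$ for all states $s,s'$ and all admissible $z$ of length $j$.

For constant supervisors, this holds if the state space is bounded, each controller is contractive, and loss and cost are Lipschitz in the state. The controllers need not share a Lyapunov function. Put
$$\varepsilon=T^{-3},\qquad H=\min\{j\ge1:\kappa\rho^j\le\varepsilon\}=O\Big(\frac{\log(\kappa T)}{1-\rho}\Big).$$

**Assumption 2 (Feasibility).** Some supervisor in $\Pi$ is safe.

**Performance measures.** Let $\pi^*$ be a safe supervisor in $\Pi$ with the least total loss. Define
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\ell_t-\sum_{t=1}^TV^{\pi^*}_{r,t},\qquad \mathrm{Viol}(T)=\mathbb E\sum_{t=1}^T\big(\mathbb E[c_t\mid\mathcal F_{t-H}]-b\big)^+ .$$
The lag $H$ is needed because a safe supervisor itself meets the budget only on average over recent noise and its own recent draws. If $\rho=0$, then $H=1$ and $\mathrm{Viol}$ is the expected per-context violation of Pandit et al. (2026).

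**Regression oracles.** For strings $z$ of length $H$, let $f^*_g(z)=F_g(s_1;z)$. An oracle is a deterministic online algorithm that receives an input $z_i$, predicts $\hat f_i\in[0,1]$, and then receives a label.

**Assumption 3 (Online regression oracles).** For each $g$ the learner has an oracle with the following property. Suppose it is given at most $T$ adaptively chosen inputs $z_i$, with labels in $\{-1,2\}$ whose conditional means are within $\varepsilon$ of $f_g^*(z_i)$. Then $\sum_i(\hat f_i-f^*_g(z_i))^2\le U$ with probability at least $1-T^{-2}$. Here $U\ge\log T$ is known.

This is the usual guarantee under realizability. If $f_g^*$ lies in a known class of $N$ functions, one can take $U=O(\log(NT))$ (Foster and Rakhlin, 2020). The tolerance $\varepsilon$ is harmless, since such labels can be coupled with exactly realizable ones outside an event of probability $T^{-2}/3$.

**Parameters.** Fix $h\in\{1,\dots,H\}$. The *window* $\omega_t$ is the string of the last $h$ actions in round $t$, and $P^\pi_t$ is its law under $\pi$. Let $C=C_h$ be a known bound on the number of windows that $\Pi$ can produce in any one round. Thus $C=K^h$ is always valid, and so is $C=|\Pi|$ for deterministic supervisors. Our bounds are in terms of
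$$R=H\sqrt{(C+H)TU}+\sqrt{HT\log(2|\Pi|)}+\kappa\rho^hT .$$
They are trivial if $R>T$, so we assume $R\le T$. Set
$$L=\Big\lceil\tfrac1H\sqrt{(C+H)T/U}\Big\rceil,\qquad \eta=\tfrac18\sqrt{\tfrac{\log(2|\Pi|)}{HT}},$$
$$D=364H^2LU+\kappa\rho^hT,\qquad B=D+\frac{CT}L+4\eta T+\frac{\log|\Pi|}\eta .$$
From $R\le T$ we get $\eta\le1/(8H)$ and $H^2U\le H\sqrt{TU}$. Hence $B$, $HT/L$ and $H\eta T$ are all $O(R)$.

## 3 The Algorithm

The learner keeps weights $p_t\in\Delta(\Pi)$, a current supervisor $\pi_t$ and a cost weight $\mu$. Time is divided into *blocks* of at most $L$ rounds. A round $t$ is *active* if it is at least the $H$-th round of its block. It is *clean* if it is active and $\pi_{t-H+1}=\dots=\pi_t$.

### 3.1 The ghost estimates

The learner runs $H$ copies of each oracle. In a clean round $t$, copy $t\bmod H$ receives the input $z_t$, consisting of the last $H$ context–action pairs. Its label is drawn from $\{-1,2\}$ with mean $\ell_t$ for the loss oracle and mean $c_t$ for the cost oracle.

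The *ghost* of a block is an independent simulation of that block. It starts from the states that the oracle copies had when the block began. It draws its own supervisors and actions by the learner's rules, using the learner's weights and scores. In each of its clean rounds it obtains a prediction $\hat f_{g,t}$, and gives its copy a label in $\{-1,2\}$ with mean $\hat f_{g,t}$. The ghost never touches the plant.

Write $\tilde{\mathbb E}$ for expectation over the ghost. In an active round, the learner uses the estimates
$$m_{g,t}(\omega)=\tilde{\mathbb E}\big[\hat f_{g,t}\mid t\text{ clean},\ \omega_t=\omega\big],\qquad \hat V^\pi_{g,t}=\langle P^\pi_t,m_{g,t}\rangle .$$
The law of the ghost up to round $t$ involves only $x_1,\dots,x_t$ and scores from earlier rounds, so the definition is not circular.

### 3.2 The scores

Let $\nu_t=\sum_\pi p_t(\pi)P_t^\pi$. We define the rarity of a window, the rarity of a supervisor, and the score by
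$$q_t(\omega)=\min\Big\{1,\frac1{L\nu_t(\omega)}\Big\},\qquad \beta_t(\pi)=\langle P^\pi_t,q_t\rangle,$$
$$y_t(\pi)=\frac{\hat V^\pi_{r,t}+\mu(\hat V^\pi_{c,t}-b)^+}{1+\mu}+1-\beta_t(\pi)\ \in[0,2].$$
Since at most $C$ windows occur,
$$\langle p_t,\beta_t\rangle=\langle\nu_t,q_t\rangle\le C/L. \tag{1}$$

> **Algorithm: Reset-free safe controller selection.**
>
> Start with $\mu=1$, $W=0$ and $p_1$ uniform. In the first round of each block, draw $\pi_t\sim p_t$. In round $t$:
>
> 1. Receive $x_t$ and play an action drawn from $\pi_t$. If $t$ is clean, update the oracle copies.
> 2. If $t$ is not active, keep the weights and the supervisor, and skip steps 3–5.
> 3. *Swap.* Draw $\pi'\sim p_t$ and an independent uniform $\zeta_t\in[0,1]$. If $\zeta_t\le\max\{\beta_t(\pi_t),\beta_t(\pi')\}/(4H)$, make $\pi'$ the current supervisor.
> 4. *Reweight.* Set $p_{t+1}\propto p_t\cdot(1-\eta y_t)$. Replace the current supervisor $\pi$ by a draw from $p_{t+1}$ with probability $\eta y_t(\pi)$. The result is $\pi_{t+1}$.
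> 5. Add $\sum_\pi p_t(\pi)(\hat V^\pi_{c,t}-b)^+$ to $W$. If $W\ge6B$, double $\mu$, set $W=0$, make $p_{t+1}$ uniform, and end the block.
>
> A block also ends after its $L$-th round.

Let $\mathcal H$ denote everything that happened before a given block, including the plant states. The contexts are fixed, and no real observation from the block is used until the block ends. So, given $\mathcal H$, the block's length, weights, estimates and scores are deterministic. The learner's supervisors and actions then have the same law as the ghost's, and are independent of the plant's noise.

**Lemma 1 (The supervisor chain).** Given $\mathcal H$, the following hold within a block, for both the learner and the ghost.

- (a) Step 3 preserves the law $p_t$, and step 4 carries $p_t$ to $p_{t+1}$. Hence $\pi_t\sim p_t$.
- (b) If $t$ is active, then $\Pr(t\text{ clean},\ \pi_t=\pi)\ge p_t(\pi)/2$ for every $\pi$.
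- (c) $\Pr(\pi_{t+1}\ne\pi_t)\le C/(2HL)+2\eta$.

For $t\ge H$, let $\mathcal G_t$ be generated by everything through round $t-H$, including $s_{t-H+1}$, together with all the supervisors of the block containing round $t-H+1$. Let $\mathcal G^+_t$ also contain all the actions of that block. Both are filtrations, and the event that $t$ is clean belongs to $\mathcal G_t$.

**Lemma 2 (Clean rounds).** If $t$ is clean, then $\mathbb E[\ell_t\mid\mathcal G_t]$ is within $\varepsilon$ of $V^{\pi_t}_{r,t}$, and $\mathbb E[\ell_t\mid\mathcal G^+_t]$ is within $\varepsilon$ of $f^*_r(z_t)$. The same holds for the cost.

Both lemmas are proved in Appendix A.

## 4 The Estimation Guarantee

In a clean round, let $\xi_{g,t}=|\hat f_{g,t}-f^*_g(z_t)|$ be the prediction error. For a block, define
$$\Gamma_g=\tilde{\mathbb E}\min\Big\{1,\sum_{t\text{ clean}}\xi_{g,t}^2\Big\},\qquad e_{g,t}(\omega)=\tilde{\mathbb E}[\xi_{g,t}\mid t\text{ clean},\ \omega_t=\omega].$$
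The first lemma says that the ghost inherits the oracle's guarantee in capped form. The second says that, because of the swap step, the capped form suffices.

**Lemma 3 (Ghost error).** There is an event $\mathcal E$ of probability at least $1-4H/T^2$ on which $\sum_{\text{blocks}}\Gamma_g\le26HU$ for both $g$.

**Lemma 4 (Transfer).** Fix a block and $\mathcal H$. For any deterministic distributions $w_t$ on the support of $\nu_t$,
$$\sum_{t\text{ active}}\big\langle w_t,(e_{g,t}-q_t)^+\big\rangle\le14HL\,\Gamma_g .$$

The proofs are in Appendix B.

**Proposition 5 (Accuracy of the estimates).** Let $\mathrm{res}_{g,t}(\pi)=\kappa\rho^h+\langle P^\pi_t,(e_{g,t}-q_t)^+\rangle$. In every active round,
$$|\hat V^\pi_{g,t}-V^\pi_{g,t}|\le\beta_t(\pi)+\mathrm{res}_{g,t}(\pi).\tag{2}$$
On $\mathcal E$, the sums of $\mathrm{res}_{g,t}(\pi^*)$ and of $\langle p_t,\mathrm{res}_{g,t}\rangle$ over all active rounds are each at most $D$.

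*Proof.* Fix a window $\omega$ in the support of $\nu_t$, and let $z$ pair it with the last $h$ contexts. By Assumption 1, the values $F_g(s;z)$ lie in an interval $I_\omega$ of length at most $\kappa\rho^h$.

If $t$ is clean and $\omega_t=\omega$, then $f^*_g(z_t)$ is an average of these values. So $m_{g,t}(\omega)$ is within $e_{g,t}(\omega)$ of $I_\omega$. The mean outcome under $\pi$, given $\omega_t=\omega$, is also such an average and lies in $I_\omega$. Averaging over $\omega\sim P_t^\pi$ and using $e\le q+(e-q)^+$ gives (2).

For the sums, apply Lemma 4 with $w_t=P^{\pi^*}_t$ and with $w_t=\nu_t$. Then apply Lemma 3, noting that $14\cdot26=364$. ∎

## 5 Master Inequality and the Two Bounds

*Phase* $k\ge0$ consists of the rounds in which $\mu=2^k$. Let $W_k$ be the value that $W$ reaches in this phase, and let
$$G_k=\sum_{t\text{ active in phase }k}\big(\langle p_t,V_{r,t}\rangle-V^{\pi^*}_{r,t}\big).$$

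**Lemma 6 (Master inequality).** On $\mathcal E$, every phase satisfies
$$G_k+2^kW_k\le3\cdot2^kB,\tag{3}$$
and there are at most $1+\log_2T$ phases. Moreover, the number $M$ of rounds that are not clean satisfies $\mathbb EM=O(R)$.

*Proof.* Fix a phase and write $\mu=2^k$. Sums and products run over its active rounds. The weights start uniform, so
$$\frac1{|\Pi|}\prod_t(1-\eta y_t(\pi^*))\le\prod_t(1-\eta\langle p_t,y_t\rangle).$$
Since $-u-u^2\le\log(1-u)\le-u$ on $[0,\frac12]$, this gives
$$\sum_t\big(\langle p_t,y_t\rangle-y_t(\pi^*)\big)\le4\eta T+\frac{\log|\Pi|}\eta .$$
By (2) and the safety of $\pi^*$,
$$(1+\mu)(y_t(\pi^*)-1)\le V^{\pi^*}_{r,t}+\mathrm{res}_{r,t}(\pi^*)+\mu\,\mathrm{res}_{c,t}(\pi^*).$$
By (2) again, every $\pi$ satisfies
$$(1+\mu)(y_t(\pi)-1)\ge V^\pi_{r,t}-\mathrm{res}_{r,t}(\pi)-(2+\mu)\beta_t(\pi)+\mu(\hat V^\pi_{c,t}-b)^+ .$$
Combining the last three displays with (1) and Proposition 5 yields $G_k+\mu W_k\le(2+\mu)B$, which implies (3).

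A completed phase has $W_k\ge6B$, so
$$G_k\le-3\cdot2^kB.\tag{4}$$
As $G_k\ge-T$ and $B\ge1$, a completed phase has $2^k\le T/3$. This bounds the number of phases.

On $\mathcal E$ there are therefore at most $T/L+1+\log_2T$ blocks. Each block start and each change of supervisor spoils at most $H$ rounds. By Lemma 1(c),
$$\mathbb EM\le H\Big(\frac TL+1+\log_2T\Big)+T\Pr(\mathcal E^c)+\frac{CT}{2L}+2H\eta T=O(R).\qquad∎$$

**Theorem 7 (Cancellation-free violation).** Under Assumptions 1–3, $\mathrm{Viol}(T)=O(R\log T)$, with an absolute constant.

*Proof.* We have $\mathcal F_{t-H}\subseteq\mathcal G_t$. Jensen's inequality, Lemma 2 and Lemma 1(a) give
$$\mathrm{Viol}(T)\le\mathbb E\sum_{t\text{ active}}\sum_\pi p_t(\pi)(V^\pi_{c,t}-b)^++\mathbb EM+T\varepsilon .$$
On $\mathcal E$, the double sum is at most $\sum_kW_k+CT/L+D$, by (1) and Proposition 5. Each $W_k$ is at most $6B+1$, and there are at most $1+\log_2T$ phases. The complement of $\mathcal E$ contributes at most $4H/T$. ∎

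**Theorem 8 (Regret).** Under the same assumptions, $\mathrm{Reg}(T)=O(R)$, with an absolute constant.

*Proof.* Losses are nonnegative, so Lemmas 2 and 1(a) give $\mathrm{Reg}(T)\le\mathbb E\sum_kG_k+\mathbb EM+T\varepsilon$. Let $n$ be the last phase. On $\mathcal E$, apply (4) to the earlier phases and (3) to the last:
$$\sum_{k\le n}G_k\le-3B(2^n-1)+3B\cdot2^n=3B .$$
The complement of $\mathcal E$ again contributes at most $4H/T$. ∎

Taking $h=H$ and $C=K$ gives the result for a fixed library.

**Corollary 9 (Best safe controller).** If $\Pi$ consists of the $K$ constant supervisors, then
$$\mathrm{Reg}(T)=O\big(H\sqrt{(K+H)TU}\big),\qquad\mathrm{Viol}(T)=O\big(H\sqrt{(K+H)TU}\,\log T\big).$$

Up to factors of $H$ and $\log T$, this is the rate of SquareCB, which has neither a plant state nor a budget. The factor $\sqrt{KT}$ is already necessary for multi-armed bandits (Auer et al., 2002).

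**Remark (State feedback).** Suppose the contexts record all disturbances, so that the state evolves deterministically. Suppose also that the plant, with its initial state, is one of $N$ candidates. A state-feedback switching law simulated on a candidate is a supervisor in our sense. The theorems therefore cover any finite class of such laws, with $|\Pi|$ multiplied by $N$. Assumption 1 and the bound $C_h$ then refer to the enlarged class.

**Remark (Computation).** If $q_t(\omega)=1$, any value $m_{g,t}(\omega)\in[0,1]$ is consistent with (2). There are at most $L$ other windows, and each occurs in a clean ghost round with probability at least $1/(2L)$. So $O(LT^2\log T)$ fresh ghosts per round estimate all the required means within $1/T$, with failure probability at most $T^{-3}$. Their randomness can be drawn before the block and included in $\mathcal H$. The proofs then hold with $\kappa\rho^h+1/T$ in place of $\kappa\rho^h$. The running time, counting oracle calls, is polynomial in $T$, $K$ and $|\Pi|$.

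**Remark (Two limits).** Some assumption like Assumption 3 is needed for safety. Let $b=\frac12$. Controller 1 has loss 1 and cost 0. Controller 2 has loss 0, and its costs are either fair coins or a random bit string fixed in advance. The two cases look identical, so the regret in the first plus twice the average violation in the second is at least $T/2$.

The regret cannot also be made cancellation-free against every safe supervisor, even for a known plant. Take zero costs, $\ell_t=\rho\mathbf 1\{a_{t-1}\ne x_t\}$ and uniformly random $x_t\in\{1,2\}$. The learner loses $\rho/2$ per round on average, while in each round one of the two constant supervisors loses nothing.

## 6 Switching Constraints

A *switching constraint* is a set of allowed infinite action sequences. Its *words* are the finite strings that occur in them. Let $C_h$ be the number of words of length $h$, and assume $C_1\ge2$.

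The constraint has *gap* $\gamma$ if, for any words $u_1,\dots,u_n$, some allowed sequence begins with $v_1u_1\cdots v_nu_n$, where each $v_i$ has length $\gamma$. Unrestricted switching has gap $0$. A minimum dwell time $\tau$ has gap $2\tau$: repeat the previous symbol $\tau$ times, and then the next symbol $\tau$ times. The constraint applies to the supervisors in $\Pi$, and the learner is unrestricted.

**Theorem 10 (Lower bound).** Fix a constraint with gap $\gamma$. Let $h\le H$, $h+\gamma\le T$ and $N\ge C_h$. There are a context sequence, at most $N$ deterministic supervisors obeying the constraint, and at most $N$ plants satisfying Assumptions 1 and 2, such that every learner has, on one of these plants,
$$\min\{\mathrm{Reg}(T),\mathrm{Viol}(T)\}\ge\frac{\min\{\rho^{h-1}T,\ \sqrt{C_hT\log N}\}}{64(h+\gamma)\sqrt{\log(eK)}} .$$

Let $\mathfrak M_T$ be the minimax value of $\max\{\mathrm{Reg}(T),\mathrm{Viol}(T)\}$ over problems satisfying Assumptions 1 and 2, with at most $N$ known candidate plants and at most $N$ supervisors obeying the constraint. Let $\alpha=\lim_hh^{-1}\log C_h$ be the entropy of the constraint.

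**Corollary 11 (Minimax rate).** Let $N\ge KT$ and $T\ge H+\gamma$. Up to factors polynomial in $\kappa$, $H$, $\gamma$ and $\log(KT)$,
$$\mathfrak M_T\asymp\min\Big\{T,\ \min_{h\le H}\big(\sqrt{C_hT\log N}+\rho^hT\big)\Big\}.$$
For a fixed constraint, fixed $\kappa$ and $\rho\in(0,1)$, and $\log N\le T$, this reads
$$\mathfrak M_T=\tilde\Theta\Big(T^{\frac{1+d}{2+d}}(\log N)^{\frac1{2+d}}\Big),\qquad d=\frac{\alpha}{\log(1/\rho)} .$$

For unrestricted switching, $\alpha=\log K$, and the exponent of $T$ is below $2/3$ exactly when $K\rho<1$.

**Corollary 12 (Dwell time).** Fix $K\ge2$, $\kappa$ and $\rho\in(0,1)$, and let $N=KT$. Under a minimum dwell time $\tau=\tau(T)$, we have $\mathfrak M_T=\tilde O(\sqrt T)$ if and only if $\tau=\Omega(\log T)$.

The proofs are in Appendix C.

## 7 Conclusion

An online regression oracle suffices for safe controller selection on a single trajectory of a hidden plant with fading memory. Against fixed controllers, the absence of resets costs only powers of the memory length and of $\log T$. Against switching supervisors, the cost is set by the ratio of switching entropy to forgetting rate, and it cannot be avoided.

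The guarantees hold in expectation and for contexts fixed in advance. The algorithm enumerates $\Pi$, and we have not tested it numerically. Open questions include libraries with unstable controllers, and large classes of state-feedback supervisors under unmeasured process noise.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Lemma 1

(a) Under $p_t$, the probability flow from $\pi$ to $\pi'\ne\pi$ in step 3 is
$$p_t(\pi)p_t(\pi')\max\{\beta_t(\pi),\beta_t(\pi')\}/(4H).$$
This is symmetric in $\pi$ and $\pi'$, so $p_t$ is preserved. In step 4, the mass at $\pi$ that is not redrawn is
$$p_t(\pi)(1-\eta y_t(\pi))=(1-\eta\langle p_t,y_t\rangle)\,p_{t+1}(\pi).\tag{5}$$
The remaining mass $\eta\langle p_t,y_t\rangle$ is distributed according to $p_{t+1}$. The resulting law is therefore $p_{t+1}$.

(b) In an active round $i$, a supervisor $\pi$ survives both steps with probability at least $(1-\frac1{4H})(1-\eta y_i(\pi))$. By (5) and $2\eta\le\frac1{4H}$, the product of this quantity with $p_i(\pi)$ is at least $(1-\frac1{4H})^2p_{i+1}(\pi)$. In inactive rounds nothing changes. Starting from $\pi_{t-H+1}\sim p_{t-H+1}$ and iterating gives
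$$\Pr(\pi_{t-H+1}=\dots=\pi_t=\pi)\ge\big(1-\tfrac1{4H}\big)^{2H}p_t(\pi)\ge p_t(\pi)/2 .$$

(c) By (a) and (1), the swap is accepted with probability at most $2\langle p_t,\beta_t\rangle/(4H)\le C/(2HL)$. Step 4 redraws with probability at most $2\eta$. ∎

### A.2 Proof of Lemma 2

If $t$ is clean, its block began no later than round $t-H+1$. The supervisors and actions of that block are functions of the history before it and of independent randomness. Revealing them therefore says nothing about the plant's noise after round $t-H$. Hence
$$\mathbb E[\ell_t\mid\mathcal G_t^+]=F_r(s_{t-H+1};z_t).$$
The string $z_t$ is admissible, so this is within $\varepsilon$ of $f^*_r(z_t)$.

Given only $\mathcal G_t$, the actions in $z_t$ are fresh draws from $\pi_t$. So $\mathbb E[\ell_t\mid\mathcal G_t]$ and $V^{\pi_t}_{r,t}$ are averages of $F_r(s;z)$ with the same law of $z$ and possibly different states $s$. By Assumption 1 they differ by at most $\varepsilon$. The argument for the cost is identical. ∎

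## B Proofs for Section 4

### B.1 Proof of Lemma 3

Fix $g$ and one of its $H$ oracle copies. For a block, let $Z=\min\{1,\sum\xi_{g,t}^2\}$, where the sum runs over the block's clean rounds assigned to this copy. This variable is defined for both the real run and the ghost.

***Step 1: one block.*** Condition on $\mathcal H$ and on the block's supervisors and actions, which have the same law in both runs. Each error $\xi_{g,t}$ is then the same function of the copy's earlier labels in both runs.

Cut the label sequence just before the label of the first round at which the running sum of $\xi_{g,t}^2$ reaches $1$. If there is no such round, keep the whole sequence. The cut sequence determines $Z$, and the squared errors of the retained rounds sum to at most $Z$. Let $P$ and $\tilde P$ be its real and ghost laws.

A label in $\{-1,2\}$ with mean $u\in[0,1]$ equals $2$ with probability $(1+u)/3\in[\frac13,\frac23]$. The Bernoulli divergence satisfies $\mathrm{kl}(a,a')\le(a-a')^2/(a'(1-a'))$. So labels with means $u$ and $u'$ have divergence at most $(u-u')^2/2$.

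The ghost's label has conditional mean $\hat f_{g,t}$. The copy's earlier real labels are $\mathcal G_t^+$-measurable, so by Lemma 2 the real label has conditional mean within $\varepsilon$ of $f^*_g(z_t)$. For a block of length $n$, the chain rule gives
$$\mathrm{KL}(P\|\tilde P)\le\mathbb E_P\sum_{t\text{ retained}}\tfrac12(\xi_{g,t}+\varepsilon)^2\le\mathbb E_PZ+n\varepsilon^2 .$$
By the Donsker–Varadhan inequality and $e^{-u}\le1-u/2$ on $[0,1]$,
$$-\mathbb E_PZ\le\mathrm{KL}(P\|\tilde P)+\log\mathbb E_{\tilde P}e^{-Z}\le\mathrm{KL}(P\|\tilde P)-\tfrac12\mathbb E_{\tilde P}Z .$$
Averaging over supervisors and actions gives
$$\tilde{\mathbb E}Z\le4\,\mathbb E[Z\mid\mathcal H]+2n\varepsilon^2.\tag{6}$$

***Step 2: all blocks.*** By Lemma 2, the real data of the copy satisfy the hypothesis of Assumption 3 for the filtration $\mathcal G^+$. So $\sum_{\text{blocks}}Z\le U$ with probability at least $1-T^{-2}$.

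The bound $e^{-u}\le1-u/2$ also shows that $\exp\big(\sum(\frac12\mathbb E[Z\mid\mathcal H]-Z)\big)$ is a supermartingale over blocks. By Markov's inequality, with probability at least $1-T^{-2}$,
$$\sum_{\text{blocks}}\mathbb E[Z\mid\mathcal H]\le2\sum_{\text{blocks}}Z+4\log T .$$
On both events, (6) gives $\sum_{\text{blocks}}\tilde{\mathbb E}Z\le24U+2\le26U$.

Finally, $u\mapsto\min\{1,u\}$ is subadditive, so $\Gamma_g$ is at most the sum of $\tilde{\mathbb E}Z$ over the $H$ copies. A union bound over the $2H$ copies finishes the proof. ∎

### B.2 Proof of Lemma 4

All random variables here belong to the ghost, and we drop the index $g$. In clean rounds put
$$A_t=w_t(\omega_t)\,q_t(\omega_t),\qquad Y_t=A_t\,\xi_t\,\mathbf 1\{\xi_t>q_t(\omega_t)\}.$$
In other rounds put $A_t=Y_t=0$. Let $Y=\sum_tY_t$. Then $Y_t\le A_t\le1$. Also $Y_t\le\xi_t^2$ in clean rounds, so
$$\tilde{\mathbb E}\min\{1,Y\}\le\Gamma.\tag{7}$$

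***Step 1: the left side of the lemma is at most $2L\,\tilde{\mathbb E}Y$.*** Windows with $q_t(\omega)=1$ contribute nothing, because $e_t\le1$. For any other window, Lemma 1(b) gives
$$\Pr(t\text{ clean},\ \omega_t=\omega)\ge\frac{\nu_t(\omega)}2=\frac1{2Lq_t(\omega)} .$$
Therefore
$$\begin{aligned}(e_t(\omega)-q_t(\omega))^+&\le\tilde{\mathbb E}\big[\xi_t\mathbf 1\{\xi_t>q_t(\omega)\}\mid t\text{ clean},\ \omega_t=\omega\big]\\&\le2Lq_t(\omega)\,\tilde{\mathbb E}\big[\xi_t\mathbf 1\{\xi_t>q_t(\omega),\ t\text{ clean},\ \omega_t=\omega\}\big].\end{aligned}$$
Multiply by $w_t(\omega)$ and sum over $\omega$ and $t$.

***Step 2: the remaining sum is small from any position.*** Fix an active round $t$. Condition on the ghost's history through round $t$, up to but excluding its swap step. We claim that
$$\tilde{\mathbb E}\Big[\sum_{v\ge t}A_v\ \Big|\ \text{history}\Big]\le5H+1,\tag{8}$$
where the sum runs to the end of the block.

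The rounds $v<t+H$ contribute at most $H$. For $v\ge t+H$, the actions in $\omega_v$ have not yet been drawn. Given in addition all the randomness of steps 3 and 4, the mean of $A_v$ is thus at most
$$\bar A_v:=\langle P_v^{\pi_v},w_vq_v\rangle\le\beta_v(\pi_v).$$

Let $\sigma$ be the first round $v\ge t$ of the block with $\zeta_v\le\beta_v(\pi_v)/(4H)$, and let $\sigma=\infty$ if there is none. Given the past and $\sigma\ge v$, the probability that $\sigma=v$ is $\beta_v(\pi_v)/(4H)$. Hence
$$\tilde{\mathbb E}\sum_{t\le v\le\sigma}\beta_v(\pi_v)=4H\Pr(\sigma<\infty)\le4H .$$

In round $\sigma$ the proposal is accepted whatever it is. It is independent of the past and of $\zeta_\sigma$, and has law $p_\sigma$. By Lemma 1(a), $\pi_v$ then has conditional law $p_v$ for every $v>\sigma$. For such $v$, the mean of $\bar A_v$ is $\langle\nu_v,w_vq_v\rangle$, which is at most $1/L$ because $\nu_vq_v\le1/L$ pointwise. There are at most $L$ such rounds, and (8) follows.

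***Step 3: removing the cap.*** Let $t^*$ be the first round at which the running sum of the $Y_t$ reaches $1$. Then
$$Y\le\min\{1,Y\}+\mathbf 1\{Y\ge1\}\sum_{v\ge t^*}A_v .$$
The event $\{t^*=t\}$ is determined by the history used in (8). So (7) and (8) give
$$\tilde{\mathbb E}Y\le\Gamma+(5H+1)\Pr(Y\ge1)\le(5H+2)\Gamma\le7H\Gamma .$$
Together with Step 1, this proves the lemma. ∎

## C Proofs for Section 6

### C.1 Proof of Theorem 10

Write $C=C_h$, and set
$$n=\Big\lfloor\frac T{h+\gamma}\Big\rfloor,\qquad S=\min\Big\{n,\Big\lfloor\frac{\log N}{\log C}\Big\rfloor\Big\},\qquad\Delta=\frac18\min\Big\{\rho^{h-1},\sqrt{\frac{SC}n}\Big\},$$
with the convention $0^0=1$.

***The instances.*** Form $n$ consecutive segments of length $h+\gamma$, and assign them the types $1,\dots,S$ cyclically. Type $j$ then has $n_j\le2n/S$ segments. The last round of a segment is a *test*, and its context is the segment's type. All other contexts are $0$. Let $b=\frac12$.

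There is one plant for each tuple $\theta=(\theta_1,\dots,\theta_S)$ of words of length $h$, so there are $C^S\le N$ plants. The state consists of the previous $h-1$ actions. In context $0$, loss and cost are zero. In context $j\ge1$, they equal a common Bernoulli variable. Its mean is $\frac12$ if the last $h$ actions spell $\theta_j$, which we call a *hit*, and $\frac12+\Delta$ otherwise.

The initial state has no effect on $F_g(s;z)$ when $z$ has length at least $h$. For shorter $z$ its effect is at most $\Delta\le\rho^{h-1}$. So Assumption 1 holds.

By the gap property, for each $\theta$ some allowed sequence hits every test. Let $\Pi$ consist of these sequences. The one for $\theta$ is safe and optimal on plant $\theta$. The regret is therefore $\Delta$ times the expected number of missed tests. By Jensen's inequality, the violation is at least the same quantity.

***Most tests cannot be hit.*** Fix a type $j$ and the words of the other types. Let $\mathbb E_0$ refer to the plant in which every test of type $j$ has mean $\frac12+\Delta$. Let $X_u$ count the tests of type $j$ at which the learner spells the word $u$.

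The divergence from this plant to the one with $\theta_j=u$ is at most $4\Delta^2\mathbb E_0X_u$. By Pinsker's inequality,
$$\mathbb E_{\theta_j=u}X_u\le\mathbb E_0X_u+n_j\Delta\sqrt{2\,\mathbb E_0X_u}.$$
Average over the $C$ words, using $\sum_uX_u\le n_j$ and concavity. The mean number of hits of type $j$ is at most
$$\frac{n_j}C+n_j\Delta\sqrt{\frac{2n_j}C}\le\frac{3n_j}4 .$$
Summing over $j$ shows that, on some plant, at least $n/4$ tests are missed in expectation. Both measures are then at least
$$\frac{\Delta n}4=\frac1{32}\min\big\{\rho^{h-1}n,\sqrt{SCn}\big\}.$$
If $S=n$, the minimum is its first term. Otherwise $S\ge\log N/(2h\log K)$. In both cases $n\ge T/(2(h+\gamma))$ gives the stated bound. ∎

### C.2 Proof of Corollary 11

With $N\ge KT$ candidate plants we may take $U=O(\log N)$. Theorems 7 and 8, together with the trivial bound $T$, give the upper bound.

For the lower bound, let $J_h=\sqrt{C_hT\log N}$, and let $\Phi$ be the expression in the corollary. Let $h$ be the least index with $J_h\ge\rho^hT$. Then $h\le H$ and $\Phi\le2J_h$.

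- If $h>1$, then $J_{h-1}<\rho^{h-1}T$. This gives $\Phi\le2\rho^{h-1}T$, and also $C_h\le KC_{h-1}\le KT\le N$.
- If $h=1$, then $\Phi\le T$ and $C_1\le K\le N$.

In both cases Theorem 10 applies, and its numerator is at least $\Phi/2$.

Submultiplicativity of $C_h$ gives $C_h\ge e^{\alpha h}$. The gap property gives $C_{n(h+\gamma)}\ge C_h^n$ for all $n$, so $C_h\le e^{\alpha(h+\gamma)}$. For a fixed constraint we thus have $C_h=\Theta(\rho^{-dh})$. The two terms in $\Phi$ balance when $\rho^h=\Theta\big((\log N/T)^{1/(2+d)}\big)$, which gives the second formula. ∎

### C.3 Proof of Corollary 12

A word of length $H$ contains at most $\lceil H/\tau\rceil$ changes of controller, so $C_H\le K(KH)^{\lceil H/\tau\rceil}$. If $\tau=\Omega(\log T)$, this is polylogarithmic in $T$. Theorems 7 and 8 with $h=H$ then give $\mathfrak M_T=\tilde O(\sqrt T)$.

Otherwise $\tau=o(\log T)$ along a subsequence. Let $h=\lfloor\log T/(4\log(1/\rho))\rfloor$, so that $\rho^hT\ge T^{3/4}$. Since $C_h$ is nondecreasing in $h$, Corollary 11 gives
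$$\mathfrak M_T\ge\frac{\min\{T^{3/4},\sqrt{C_hT}\}}{\mathrm{polylog}\,T}.$$
Split a word into stretches of length $2\tau$. Each stretch may contain no change, or one change after any of its first $\tau$ positions. Hence $C_h\ge(\tau+1)^{\lfloor h/(2\tau)\rfloor}$.

If $\tau\ge\sqrt h$, this is at least $h^{\lfloor h/(2\tau)\rfloor/2}$, and $h/\tau\to\infty$. If $\tau<\sqrt h$, it is at least $2^{\lfloor\sqrt h/2\rfloor}$. In either case $C_h$ eventually exceeds every fixed power of $\log T$, so $\mathfrak M_T$ is not $\tilde O(\sqrt T)$. ∎
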